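# Negative Binomial Synthetic Nulls Err in a Predictable Direction: A Dichotomy for Dispersion Bias and FDR Control in Differential Expression Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nullstrap-DE calibrates the false discovery rate (FDR) of a differential expression method against counts simulated from a fitted negative binomial (NB) model. We ask which departures from that model the calibration survives. The NB model takes biological variation to be gamma distributed, and we show that the gamma law separates two large classes. If the variation is lognormal, or any other non-gamma generalized gamma convolution, the NB likelihood underestimates its variance. If it is zero-inflated gamma, the likelihood overestimates it. These signs hold at every sequencing depth and for every number of replicates from two upward, and the large-sample bias grows strictly with depth. In the first class, Nullstrap-DE with Wald statistics has the same limiting FDR as its parent method, and this limit approaches one as signals become sparse. In the second class it is conservative. Simulating with a moment estimate of the dispersion, while analyzing with the parent's estimate, restores asymptotic FDR control in the presence of signals and leaves the gene ranking unchanged.

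## 1 Introduction

Differential expression (DE) analysis of RNA-seq counts usually rests on a negative binomial generalized linear model (NB-GLM), as in DESeq2 [1] and edgeR [2]. These methods can report far too many genes in population-scale studies, even after the condition labels are permuted [3]. The NB distribution also fits many genes poorly [4].

Jiang, Wang and Li [5] proposed Nullstrap-DE, which recalibrates such a *parent method* using synthetic null counts drawn from its fitted model. Their theory assumes that these counts reproduce the null tails of the real statistics. For robustness to misspecification, they rely on simulations with Poisson and zero-inflated NB data. Since the Poisson law is a limiting NB law, this evidence rests on one departure from the model. We ask whether that departure is representative.

The consequences of a *given* dispersion error are understood. Regression coefficients remain consistent and have a sandwich variance [6, 7]. Barry et al. [8] computed the resulting null law of the NB score statistic, which is too wide when the dispersion is too small and too narrow when it is too large. Tests that tolerate such errors are available [8, 9].

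Less is known about which error the likelihood makes. Anscombe [10] compared the NB with other count families by skewness, and Lawless [11] studied the robustness of NB regression relative to quasi-likelihood. Haslett et al. [12] observed that an NB fit to zero-inflated data overstates the variance. We know of no earlier theorem that gives the sign of the error over a nonparametric class, or its dependence on depth and replication.

We provide such a theorem through an exact formula for the expected dispersion score. Zero inflation lies on the safe side. Every non-gamma law built from independent gamma and lognormal variables by sums and products lies on the unsafe side. The resulting FDR inflation occurs with known size factors and exact maximum likelihood, so it is distinct from the normalization and shrinkage effects emphasized in [5].

Section 2 defines the model and procedures, and Section 3 states the results. Proofs are in the Supplementary Methods.

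## 2 Methods

### 2.1 Mixed Poisson Counts and the NB-GLM Fit

For samples $i=1,\dots,n$ and genes $j=1,\dots,p$, let
$$
Y_{ij}\mid\Lambda_{ij}\sim\mathrm{Poisson}(\mu_{ij}\Lambda_{ij}),\qquad
\mu_{ij}=s_i\exp(\alpha_j+x_i\beta_j+\mathbf z_i^\top\boldsymbol\gamma_j).
$$
Here $s_i$ is a known size factor, $x_i$ is a condition indicator, and $\mathbf z_i$ contains covariates. Write $\mathbf d_i=(1,x_i,\mathbf z_i^\top)^\top$ and $\theta_j=(\alpha_j,\beta_j,\boldsymbol\gamma_j)$. Gene $j$ is null if $\beta_j=0$.

The latent factors $\Lambda_{ij}\ge0$ are independent. Their law $F_j$ has mean one and variance $v_j\in(0,\infty)$, so $\operatorname{Var}Y_{ij}=\mu_{ij}+v_j\mu_{ij}^2$. The counts are NB with dispersion $v_j$ exactly when $F_j$ is gamma.

Consider one gene with latent factor $\Lambda$, latent variance $v$, and a common mean $\mu$, which we call its *depth*. Throughout, $\phi$ is a working dispersion, $r=1/\phi$, and $\psi$ is the digamma function. With $N_k$ the total of $k$ replicates, define
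$$
Q_k=\mathbb E\{\psi(N_k+kr)-\psi(kr)\},\qquad Q_\infty=\log(1+\mu/r),\qquad S_k(\phi,\mu)=Q_1-Q_k .
$$
For $2\le k<\infty$, $S_k$ is the expected score in $r$, per observation, of the NB likelihood conditional on the total. Classic edgeR pools this likelihood across genes [2]. The function $S_\infty$ is the expected score in $r$ of the ordinary NB likelihood.

Let $\phi_k(\mu)$ denote any zero of $S_k(\cdot,\mu)$. Lemma 2 shows that the expected log-likelihood is maximized at such a zero and that $\phi_\infty(\mu)$ is unique. Thus $\phi_k$ is the fitted dispersion with $k$ replicates and unlimited pooling, and $\phi_\infty$ is the fitted dispersion with unlimited replicates.

### 2.2 Nullstrap-DE and a Moment-Matched Variant

We use the Wald statistic, as in Nullstrap-DESeq2 [5]. The variant below uses a moment estimator of a classical type [11].

**Algorithm 1.** The input is the data and a target level $q\in(0,1)$.

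1. Fit the parent method to obtain $\hat\theta_j$, $\hat\phi_j$, $\hat\mu_{ij}$ and $\widehat T_j=|\hat\beta_j|/\mathrm{se}(\hat\beta_j)$. The standard error comes from the NB Fisher information.
2. Draw independent NB counts $\widetilde Y_{ij}$ with means $s_i\exp(\hat\alpha_j+\mathbf z_i^\top\hat{\boldsymbol\gamma}_j)$.
   - *Nullstrap-DE* uses dispersion $\hat\phi_j$.
   - The *moment-matched variant* uses $\hat v_j=\sum_i\{(Y_{ij}-\hat\mu_{ij})^2-Y_{ij}\}/\sum_i\hat\mu_{ij}^2$, truncated to the parent's dispersion range.
3. In both versions, compute Wald statistics $\widetilde T_j$ from the synthetic counts with the dispersion fixed at $\hat\phi_j$.
4. Let $R(t)=\#\{j:\widehat T_j\ge t\}$ and $\widetilde R(t)=\#\{j:\widetilde T_j\ge t\}$. Let $\tau_q$ be the smallest $t\in\{\widehat T_1,\dots,\widehat T_p\}$ with $\widetilde R(t)\le qR(t)$, or $\infty$ if there is none. Select the genes with $\widehat T_j\ge\tau_q$.

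### 2.3 Two Classes of Latent Laws

For $u\ge0$, set
$$
L(u)=\mathbb E e^{-u\Lambda},\qquad m(u)=-\frac{L'(u)}{L(u)},\qquad
c(u)=\frac{L(u)L''(u)}{L'(u)^2}-1=\Big(\frac1m\Big)'(u).
$$
Then $m(u)$ and $c(u)$ are the mean and squared coefficient of variation of $\Lambda$ after its law is tilted by $e^{-u\lambda}$. We have $c(0)=v$, and $c$ is constant exactly when $\Lambda$ is gamma.

**Definition 1.** A latent law is *superquadratic* if $c$ is strictly decreasing, and *subquadratic* if $c$ is strictly increasing.

The names indicate whether, along the tilted family, the variance grows faster or more slowly than the squared mean. Both properties are invariant under rescaling.

## 3 Results

### 3.1 Standard Expression Models Fall into the Two Classes

A *generalized gamma convolution* (GGC) is a weak limit of sums of independent gamma variables. The class contains the lognormal, inverse Gaussian, inverse gamma and Pareto laws [13]. It is closed under independent sums and independent products [14].

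**Proposition 1.** Among laws with finite positive variance:

(a) Every non-gamma GGC is superquadratic.

(b) Zero inflation of a constant, a gamma law or a subquadratic law is subquadratic.

(c) $\mathrm{Beta}(a,b)$ is subquadratic whenever $b\ge1$.

(d) A Tweedie law of variance power $\eta$ is superquadratic for $\eta>2$ and subquadratic for $1\le\eta<2$.

Part (a) includes pseudobulk sums of independent NB counts with unequal gamma scales, with or without a lognormal donor effect. Part (b) includes the zero-inflated NB model simulated in [5]. Part (c) concerns the Poisson–beta model of transcriptional bursting.

### 3.2 The Class Determines the Sign of the Bias at Every Sample Size

**Theorem 1.** Let $\Lambda$ be superquadratic and $\mu>0$.

(a) $S_k(\phi,\mu)>0$ for all $\phi\ge v$ and $2\le k\le\infty$.

(b) If $S_k(\phi,\mu)=0$ and $2\le k<k'\le\infty$, then $S_{k'}(\phi,\mu)<0$.

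Consequently,
$$
\phi_k(\mu)<\phi_\infty(\mu)<v\qquad\text{for every }2\le k<\infty .
$$
For subquadratic $\Lambda$, we have $S_k<0$ for $\phi\le v$, the conclusion of (b) is reversed, and $\phi_k(\mu)>\phi_\infty(\mu)>v$.

Moreover, an arbitrary latent law is gamma or superquadratic if and only if each of its tilts by $e^{-u\lambda}$, rescaled to mean one, has $\phi_\infty(\mu)$ at most its own variance for all $\mu$.

The last assertion identifies the largest class, closed under these tilts, on which the NB likelihood never overestimates the variance. Part (b) has a consequence for small experiments.

**Corollary 1.** Consider a superquadratic null gene at depth $\mu$, with $k\ge2$ replicates per condition and condition totals $N,N'$. Run the exact NB test of $|N-N'|$ given $N+N'$ with dispersion $\phi_k(\mu)$. For some total and some level, its conditional rejection probability exceeds that level.

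### 3.3 Deeper Sequencing Increases the Bias

The ratio of the true count variance to the fitted one is
$$
\kappa(\mu)=\frac{1+v\mu}{1+\phi_\infty(\mu)\mu}.
$$

**Theorem 2.** If $\Lambda$ is superquadratic, then $\phi_\infty(\mu)$ decreases strictly from $v$ to $1/r_*$ as $\mu$ increases from $0$ to $\infty$, where
$$
\log r_*-\psi(r_*)=-\mathbb E\log\Lambda .
$$
Hence $\kappa(\mu)$ increases strictly from $1$ to $vr_*$. If $\Lambda$ is subquadratic, then $\phi_\infty$ increases strictly and $\kappa$ decreases strictly.

A decreasing mean–dispersion trend can therefore appear even when all genes have the same biological variation.

**Remark.** The limit $vr_*$ is unbounded at any fixed $v$. Take $\Lambda=1-\epsilon+\epsilon\Gamma$, where $\Gamma$ is gamma with mean one and variance $v/\epsilon^2$. This is a non-gamma GGC with $-\mathbb E\log\Lambda\le-\log(1-\epsilon)$, so $r_*\to\infty$ as $\epsilon\to0$.

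### 3.4 Synthetic Null Calibration Inherits the Bias

We now allow unequal size factors and covariates, and let $n,p\to\infty$ at any relative rate.

**Assumption 1 (Design).** The vectors $(\log s_i,\mathbf d_i)$ are bounded. Their empirical distribution converges weakly to a law $\nu$ with $\int\mathbf d\mathbf d^\top d\nu$ positive definite.

**Assumption 2 (Genes).** The pairs $(\theta_j,F_j)$ are independent draws from a fixed law, with $\pi=\mathbb P(\beta_j\ne0)<1$. Both $\theta_j$ and $(\alpha_j,0,\boldsymbol\gamma_j)$ are interior to a compact box $\Theta$. The variance $v_j$ is interior to the dispersion range, a compact interval $\mathcal D\subset(0,\infty)$.

**Assumption 3 (Parent fit).** Let $\ell_j$ be the NB log-likelihood of gene $j$. The parent treats genes symmetrically, $\hat\phi_j\in\mathcal D$, the estimate $\hat\theta_j$ maximizes $\ell_j(\cdot,\hat\phi_j)$ on $\Theta$, and
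$$
\max_{\Theta\times\mathcal D}\ell_j-\ell_j(\hat\theta_j,\hat\phi_j)=o_P(n).
$$
For null genes, $\lim_n n^{-1}\mathbb E\{\ell_j(\theta_j,\phi)\mid\theta_j,F_j\}$ has a unique maximizer $\phi_j^*$ in $\mathcal D$.

Assumption 3 permits maximum likelihood and any dispersion penalty that is uniformly $o_P(n)$. Examples are the Cox–Reid adjustment and empirical Bayes priors with bounded log-density on $\mathcal D$. Uniqueness is automatic when a null gene has equal means, by Lemma 2.

With $\mu=s\exp(\mathbf d^\top\theta)$, define
$$
I=\int\frac{\mu\,\mathbf d\mathbf d^\top}{1+\phi\mu}\,d\nu,\qquad
J=\int\frac{\mu(1+v\mu)\,\mathbf d\mathbf d^\top}{(1+\phi\mu)^2}\,d\nu,\qquad
\kappa(\theta,\phi,v)=\frac{(I^{-1}JI^{-1})_{\beta\beta}}{(I^{-1})_{\beta\beta}} .
$$
For a null gene, put $\kappa_j=\kappa(\theta_j,\phi_j^*,v_j)$. This equals $\kappa(\mu)$ when its means are equal and $\phi_\infty(\mu)\in\mathcal D$. Finally, let
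$$
B(t)=\mathbb P\{|N(0,1)|\ge t\},\qquad A(t)=\mathbb E\{B(t/\sqrt{\kappa_j})\mid\beta_j=0\}.
$$

**Theorem 3.** Under Assumptions 1–3, Nullstrap-DE satisfies the following.

(a) Suppose each null gene is gamma or superquadratic, the latter with positive probability. Then $B(t)=q\{(1-\pi)A(t)+\pi\}$ has a unique root $t_q$, and
$$
\mathrm{FDR}\longrightarrow\frac{(1-\pi)A(t_q)}{(1-\pi)A(t_q)+\pi}>(1-\pi)q .
$$
This limit tends to one as $\pi\downarrow0$ with the law of null genes fixed. At $\pi=0$, the fraction of genes selected converges in probability to $A(t_q)>0$. The Benjamini–Hochberg procedure applied to the parent's $p$-values $B(\widehat T_j)$ has the same limits.

(b) If each null gene is gamma or subquadratic and $\pi>0$, then $\limsup\mathrm{FDR}\le(1-\pi)q$.

The table evaluates these formulas for lognormal variation in the high-depth limit, at $q=0.05$.

| Standard deviation of $\log\Lambda$ | $\kappa$ | FDR, $\pi=0.1$ | FDR, $\pi=0.01$ |
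|---|---|---|---|
| 0.5 | 1.18 | 0.09 | 0.13 |
| 1 | 1.95 | 0.33 | 0.71 |

### 3.5 Moment Matching Restores FDR Control

**Theorem 4.** Under Assumptions 1–3, with no restriction to either class, the moment-matched variant has $\limsup\mathrm{FDR}\le q$ and power tending to one whenever $\pi>0$. If $\pi=0$, it selects $o_P(p)$ genes.

The variant works because Steps 2 and 3 use different dispersions. The synthetic counts have the correct variance, and the parent misjudges that variance as it does for the real counts.

## 4 Discussion

For large-sample FDR control, a zero-inflated NB simulation tests only the harmless direction of dispersion bias. A Poisson–lognormal simulation tests the harmful direction and should accompany it. Theorems 1–3 also give a mechanism consistent with the false positives reported in [3], although we have not measured its contribution in those data.

Some latent laws belong to neither class. For them, Lemma 1 still gives the expected score exactly, and Theorem 4 still applies. Our FDR results are asymptotic and concern Wald statistics for independent genes. They do not cover estimated size factors, outlier replacement, quasi-likelihood tests, or the unstudentized statistic of Nullstrap-edgeR. Theorem 4 makes no FDR claim under the global null.

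## S1 Supplementary Methods

### S1.1 Proof of Proposition 1

**(a)** A GGC has $m(u)=a_0+\int(t+u)^{-1}U(dt)$ for some $a_0\ge0$ and a positive measure $U$ on $(0,\infty)$ [13]. Since $m(0)=1$, we can write $m(u)=\mathbb E(1+uX)^{-1}$ for a random variable $X\ge0$. For $u>0$, Cauchy–Schwarz gives
$$
2m'^2=2\Big\{\mathbb E\frac{X}{(1+uX)^2}\Big\}^2\le \mathbb E\frac1{1+uX}\;\mathbb E\frac{2X^2}{(1+uX)^3}=mm''.
$$
Equality requires constant $X$, which is the gamma case. Otherwise $c'=(2m'^2-mm'')/m^3<0$.

**(b)** If $L=\epsilon+(1-\epsilon)L_0$ with $0<\epsilon<1$, then
$$
1+c=(1+c_0)\Big\{1+\frac{\epsilon}{(1-\epsilon)L_0}\Big\}.
$$
The first factor is nondecreasing and the second is strictly increasing.

**(c)** Use the unscaled beta variable and put $\rho=1/m$, so that $\rho'=c$. Integrating the derivative of $x^a(1-x)^be^{-ux}$ over $[0,1]$ gives $uc=-a\rho^2+(a+b+u)\rho-u$. Differentiating twice,
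$$
uc'=(a+b+u-1-2a\rho)c+\rho-1,\tag{1}
$$
$$
uc''=(a+b+u-2-2a\rho)c'+2c(1-ac).\tag{2}
$$
For $u>0$, compare the tilted density with the gamma density of shape $a$ and rate $u+b-1$. Their ratio is proportional to $\{(1-x)e^x\}^{b-1}\mathbf 1_{x<1}$, which is nonincreasing and nonconstant. Hence $\rho>(u+b-1)/a$, and (1) gives $c'<0$ wherever $c=1/a$. Since $c(0)=b/\{a(a+b+1)\}<1/a$, we have $c<1/a$ everywhere.

Now (2) gives $c'(0)>0$, and it gives $c''>0$ at every positive zero of $c'$. A first zero would require $c''\le0$, so $c'>0$ throughout.

**(d)** Here $c(u)=v\,m(u)^{\eta-2}$, and $m$ is strictly decreasing. ∎

### S1.2 Proofs of Theorems 1 and 2

#### Auxiliary Lemmas

Say that a function *crosses upward* if it is negative on $(0,u_0)$ and positive beyond $u_0$, for some $u_0\in[0,\infty]$. This property is preserved by multiplication by a positive function and by integration from zero. We use the following standard sign-change principle [15].

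> **(SC)** If $f$ crosses upward and $\int f=0$ over an interval, then $\int f\varrho$ over that interval is positive for strictly increasing $\varrho$ and negative for strictly decreasing $\varrho$.

It follows by replacing $\varrho$ with $\varrho-\varrho(u_0)$.

**Lemma 1 (Score identity).** Let $\zeta=(1-u/\mu)L(u)^\phi$. For $2\le k\le\infty$, with $\zeta^\infty=0$,
$$
S_k(\phi,\mu)=\int_0^\mu\frac{\zeta^r-\zeta^{kr}}{1-\zeta}\,D_\phi(u)\,\frac{du}{u},\tag{3}
$$
where
$$
D_\phi(u)=\phi u\,m(u)-1+L(u)^\phi
=\phi L(u)^\phi\int_0^u t\,L(t)^{-\phi}m(t)^2\{\phi-c(t)\}\,dt .\tag{4}
$$

*Proof.* The count has generating function $G(\xi)=L(\mu(1-\xi))$. With $u=\mu(1-\xi)$, we have $\zeta=\xi G(\xi)^\phi$, an increasing bijection of $[0,1]$. The identity
$$
\psi(N+kr)-\psi(kr)=\sum_{l=0}^{N-1}\frac1{kr+l}=\int_0^1\xi^{kr-1}\frac{1-\xi^N}{1-\xi}\,d\xi
$$
gives, for finite $k$,
$$
S_k=\int_0^1\frac{\xi^r-\xi^{kr}}{\xi(1-\xi)}\,d\xi-\int_0^1\frac{\zeta^r-\zeta^{kr}}{\xi(1-\xi)}\,d\xi .
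$$
Both integrals are finite. Substitute $\zeta(\xi)$ for the variable of the first integral to obtain
$$
S_k=\int_0^1\frac{\zeta^r-\zeta^{kr}}{1-\zeta}\Big\{\frac1\zeta\frac{d\zeta}{d\xi}-\frac{1-\zeta}{\xi(1-\xi)}\Big\}d\xi .
$$
The expression in braces equals $\phi G'/G-(1-G^\phi)/(1-\xi)=D_\phi(u)/(1-\xi)$. This proves (3) for finite $k$.

For (4), put $f=L^{-\phi}$. Then $fD_\phi=uf'-f+1=\int_0^utf''(t)\,dt$, and $f''=\phi fm^2(\phi-c)$.

Finally, $\sum_{l<N_k}(kr+l)^{-1}\to\log(1+\mu/r)$ almost surely. These sums are bounded by the uniformly integrable variables $N_k/(kr)$, so $Q_k\to Q_\infty$. Since $D_\phi(u)=O(u^2)$ and $1-\zeta\ge u/\mu$, dominated convergence gives (3) for $k=\infty$. ∎

The uniqueness in the next lemma is the population form of a theorem of Levin and Reeds [16]. We include a sign-change proof of their type.

**Lemma 2.** For any latent law, $S_k$ is negative for small $\phi$ and positive for large $\phi$. The function $S_\infty(\cdot,\mu)$ has exactly one zero.

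*Proof.* Use $Q_k=\mathbb E\sum_{l<N_k}(kr+l)^{-1}$, and read $1/k$ as zero when $k=\infty$. As $r\to\infty$, we get $r^2S_k\to-v\mu^2(1-1/k)/2<0$. As $r\to0$, we get $rS_k\to\mathbb P(N_1>0)-\mathbb P(N_k>0)/k>0$.

For uniqueness, the identity $(r+y)^{-1}=2\int_0^\infty(x-y)_+(r+x)^{-3}dx$ yields
$$
S_\infty=2\int_0^\infty\frac{H(x)}{(r+x)^3}\,dx,\qquad
H(x)=\sum_{l\ge0}\mathbb P(N_1>l)(x-l)_+-\int_0^\mu(x-y)_+\,dy .
$$
The function $H$ decreases strictly beyond $\mu$. On $[0,\mu]$ it agrees with $H_0$, defined by $H_0(0)=0$ and
$$
H_0'(x)=l+1-x-C_l\quad(l<x<l+1),\qquad C_l=\sum_{i=0}^{l}\mathbb P(N_1\le i).
$$
Thus $H_0$ is initially positive and is strictly concave between consecutive integers.

The sequence $C_l$ is convex with $C_{-1}=0$, so $C_i\le(i+1)C_l/(l+1)$ for $i<l$. Therefore
$$
H_0(l)=\sum_{i=0}^{l-1}(\tfrac12-C_i)\ge \tfrac l2(1-C_l).
$$
If $H_0(l)\le0$ for some $l\ge1$, then $C_l\ge1$, and $H_0$ decreases strictly thereafter. Together with concavity between integers, this shows that $H_0$ stays negative after its first positive zero. Hence $-H$ crosses upward.

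For $r'\ne r$, the ratio $\{(r+x)/(r'+x)\}^3$ is strictly monotone in $x$. By (SC), $S_\infty$ cannot vanish at both $r$ and $r'$. ∎

#### Proof of Theorem 1

If $\phi\ge v$, then $\phi-c>0$ on $(0,\infty)$, and Lemma 1 gives (a).

For any $\phi$, the function $\phi-c$ crosses upward, so $D_\phi$ does too. Put $y=\zeta^r$. The ratio of the weights in (3) for $k'$ and $k$ is
$$
\frac{y-y^{k'}}{y-y^k}=1+\frac{\sum_{0\le l<k'-k}y^l}{\sum_{l=1}^{k-1}y^{-l}} .
$$
It increases strictly in $y$ and hence decreases strictly in $u$. Thus (SC) gives (b). Lemma 2 then gives $\phi_k<\phi_\infty<v$. For subquadratic laws, apply the same arguments to $-D_\phi$.

The tilt at $u_0$, rescaled to mean one, has $c(u_0+u/m(u_0))$ in place of $c(u)$. Hence the gamma and superquadratic classes are closed under tilting, which proves one direction of the last assertion.

Conversely, $c$ is analytic on $(0,\infty)$. If it is neither constant nor strictly decreasing, then $c'(u_0)>0$ for some $u_0>0$. For that tilt, take $\phi$ equal to its variance $c(u_0)$. Then $D_\phi<0$ near zero, so $S_\infty(\phi,\mu)<0$ for small $\mu$. By Lemma 2, $\phi_\infty(\mu)>\phi$. ∎

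#### Proof of Corollary 1

With $r=1/\phi_k(\mu)$, let
$$
\Delta=2\{\psi(N+N'+2kr)-\psi(2kr)\}-\psi(N+kr)-\psi(N'+kr)+2\psi(kr).
$$
Given the total, $\Delta$ increases with $|N-N'|$, because $\psi$ is concave. Under the fitted NB model, $-k\Delta$ is the score of the conditional law of $N$, so its conditional mean is zero.

If the test were valid for every total and level, the true conditional law of $|N-N'|$ would be stochastically no larger than the fitted one. This would give $\mathbb E\Delta\le0$. However, Theorem 1(b) gives $\mathbb E\Delta=2(Q_{2k}-Q_k)=-2S_{2k}>0$. ∎

#### Proof of Theorem 2

Let $\Lambda$ be superquadratic, and put $L_\phi(u)=(1+\phi u)^{-r}$. The expected score vanishes when $L=L_\phi$, so the integral formula for $Q_1$ gives
$$
S_\infty(\phi,\mu)=\int_0^\mu(1-u/\mu)^{r-1}\{L_\phi(u)-L(u)\}\frac{du}u .\tag{5}
$$
Set $w=u/(1+\phi u)$, $W=\mu/(1+\phi\mu)$ and $g(w)=1-L(u)/L_\phi(u)$. Then $1-u/\mu=(1-w/W)(1+\phi u)$ and $du/u=(1+\phi u)\,dw/w$. With $h(y)=g(Wy)$,
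$$
S_\infty=\int_0^1(1-y)^{r-1}\frac{h(y)}y\,dy,\qquad
W\frac{\partial S_\infty}{\partial W}=\int_0^1(1-y)^{r-1}h'(y)\,dy .
$$
The sign of $g'$ is that of $1+\phi u-1/m(u)=\int_0^u(\phi-c)$. Since $h(0)=0$, both $h'$ and $h$ cross upward.

Suppose $S_\infty=0$. Then $h$ takes both signs, so $h(1)>0$ and $h'$ changes sign at some $y_1\in(0,1)$. If $r\le1$, the weight $(1-y)^{r-1}$ is nondecreasing, and
$$
W\frac{\partial S_\infty}{\partial W}\ge(1-y_1)^{r-1}h(1)>0 .
$$
If $r>1$, integration by parts and (SC) give
$$
W\frac{\partial S_\infty}{\partial W}=(r-1)\int_0^1\frac y{1-y}\,(1-y)^{r-1}\frac{h(y)}y\,dy>0 .
$$
Thus $S_\infty(\phi,\cdot)$ has positive derivative at each zero and stays positive afterward. For $\mu'>\mu$, we obtain $S_\infty(\phi_\infty(\mu),\mu')>0$. Lemma 2 gives $\phi_\infty(\mu')<\phi_\infty(\mu)$. Replacing $h$ by $-h$ handles subquadratic laws.

Monotonicity of $\kappa$ in the two cases follows from
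$$
\kappa-1=\frac{v-\phi_\infty}{\mu^{-1}+\phi_\infty},\qquad \frac1\kappa-1=\frac{\phi_\infty-v}{\mu^{-1}+v}.
$$

It remains to find the superquadratic limits. For $\phi<v$, we have $D_\phi<0$ near zero, so $\phi_\infty(\mu)>\phi$ for small $\mu$. Hence $\phi_\infty(0+)=v$.

Next, $c\le v$ gives $1/m\le1+vu$, and so $L\le L_v$. Thus $L$ and $L_\phi$ both decay polynomially. As $\mu\to\infty$, the part of (5) over $(\mu/2,\mu)$ vanishes, and dominated convergence applies to the rest. By Frullani's formula,
$$
S_\infty(\phi,\mu)\to\int_0^\infty(L_\phi-L)\frac{du}u=\mathbb E\log\Lambda+\log r-\psi(r).
$$
The function $\log r-\psi(r)$ decreases strictly from $\infty$ to $0$. Lemma 2 therefore gives $\phi_\infty(\mu)\to1/r_*$. ∎

### S1.3 Proofs of Theorems 3 and 4

#### Auxiliary Lemmas

The first lemma is the usual sandwich expansion [6, 7], made uniform in the dispersion.

**Lemma 3.** Under Assumption 1, let $Y_1,\dots,Y_n$ be independent counts with means $\mu_i=\mu_i(\theta_n)$, variances $\mu_i+v_n\mu_i^2$, and uniformly integrable squares. Suppose $\theta_n\to\theta\in\operatorname{int}\Theta$ and $v_n\to v$. Let $\hat\theta(\phi)$ maximize the NB likelihood on $\Theta$, and put
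$$
U_n(\phi)=n^{-1/2}\sum_i\mathbf d_i\frac{Y_i-\mu_i}{1+\phi\mu_i}.
$$
Then $U_n(\phi)\Rightarrow N(0,J)$. Uniformly on $\mathcal D$, both $U_n$ and $U_n'$ are $O_P(1)$, and
$$
\sqrt n\{\hat\theta(\phi)-\theta_n\}=I^{-1}U_n(\phi)+o_P(1).
$$

*Proof.* The normal limit follows from Lindeberg's theorem. The second moments of $U_n$, $U_n'$ and $U_n''$ are bounded uniformly in $\phi$. Integrating over $\mathcal D$ bounds the suprema of the first two.

At $\vartheta\in\Theta$, the negative Hessian divided by $n$ is
$$
\frac1n\sum_i\mathbf d_i\mathbf d_i^\top\frac{\mu_i(\vartheta)(1+\phi Y_i)}{\{1+\phi\mu_i(\vartheta)\}^2}.
$$
Because $Y_i\ge0$, its smallest eigenvalue is bounded away from zero for large $n$. Hence $\hat\theta(\phi)-\theta_n=O_P(n^{-1/2})$ uniformly, and the maximizers are interior with probability tending to one. The matrix is affine in the counts, with uniformly smooth coefficients, so it converges to $I$ uniformly over $\phi$ and shrinking neighborhoods of $\theta$. Expanding the score equation completes the proof. ∎

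Let $V(t)$ and $\widetilde V(t)$ be the contributions of null genes to $R(t)$ and $\widetilde R(t)$. Put $K=\max\mathcal D/\min\mathcal D$.

**Lemma 4.** Under Assumptions 1–3, for each $t\ge0$ and in probability,
$$
V(t)/p\to(1-\pi)A(t),\qquad \{R(t)-V(t)\}/p\to\pi .
$$
For Nullstrap-DE, $\widetilde R(t)/p\to B(t)$. For the variant, $\widetilde V(t)/p\to(1-\pi)A(t)$ and $\widetilde R(t)/p\le B(t/\sqrt K)+o_P(1)$. The limit for $R-V$ is uniform on bounded intervals, and the other three limits are uniform on $[0,\infty)$.

*Proof.* Condition on $(\theta_j,F_j)$. The summands of $\ell_j$ are uniformly integrable and have gradients bounded by a constant times $1+Y_{ij}$. Hence $\ell_j/n$ converges uniformly in probability. For each $\phi$, the limit is strictly concave in $\theta$, with zero gradient at $\theta_j$. Assumption 3 therefore gives $\hat\phi_j\to\phi_j^*$ for null genes. Lemma 3 gives $\hat\theta_j\to\theta_j$, and the weak law of large numbers gives $\hat v_j\to v_j$. These limits also hold unconditionally.

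For a null gene, Lemma 3 yields $\widehat T_j=Z_j+o_P(1)$, where
$$
Z_j=|\{I^{-1}U_n(\phi_j^*)\}_\beta|\big/\sqrt{(I^{-1})_{\beta\beta}} .
$$
The $Z_j$ depend on separate independent genes, and their limiting tail is $A$. By symmetry, the expected fraction of null genes with $|\widehat T_j-Z_j|>\epsilon$ tends to zero. Chebyshev's inequality gives the limit for $V$. For nonnull genes, $\widehat T_j\to\infty$ in probability, which gives the limit for $R-V$.

Let $v_j^\circ$ be the dispersion used in Step 2, and let $\hat\theta_j^0=(\hat\alpha_j,0,\hat{\boldsymbol\gamma}_j)$. NB counts with parameters in compact sets have uniformly integrable squares. Applying Lemma 3 along convergent subsequences gives
$$
\mathbb P(\widetilde T_j\ge t\mid\text{data})-B\Big(t\big/\sqrt{\kappa(\hat\theta_j^0,\hat\phi_j,v_j^\circ)}\Big)\to0
$$
in probability, and hence in mean. For Nullstrap-DE, this $\kappa$ equals one. For the variant, it converges to $\kappa_j$ for null genes, and it never exceeds $K$ because $J\preceq KI$.

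The $\widetilde T_j$ are conditionally independent, so Chebyshev's inequality gives the remaining claims. Uniformity follows from monotonicity in $t$ and continuity of the limits. ∎

#### Proof of Theorem 3

For a null gene, the limiting criterion in Assumption 3 has $r$-derivative $\int S_\infty(\phi,\mu)\,d\nu$. By Theorem 1, $\phi_j^*<v_j$ for superquadratic genes and $\phi_j^*>v_j$ for subquadratic genes. For gamma genes, $\phi_j^*=v_j$. Since
$$
J-I=(v-\phi)\int\frac{\mu^2\,\mathbf d\mathbf d^\top}{(1+\phi\mu)^2}\,d\nu,
$$
these cases give $\kappa_j>1$, $\kappa_j<1$ and $\kappa_j=1$, respectively.

We will also use one property of Step 4. If $R(t)\ge1$ and $\widetilde R(t)\le qR(t)$, then every gene with $\widehat T_j\ge t$ is selected.

**(a)** For $\kappa>1$, the ratio $B(t/\sqrt\kappa)/B(t)$ diverges, and it increases strictly because the normal hazard rate increases. Thus $\{(1-\pi)A+\pi\}/B$ increases continuously and strictly from $1$ to $\infty$, and $t_q$ is unique.

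Fix $\epsilon\in(0,t_q)$. By Lemma 4, with probability tending to one, the inequality $\widetilde R\le qR$ fails on $[0,t_q-\epsilon]$ and holds at $t_q+\epsilon$. The selected set then lies between the sets defined by these two thresholds. Letting $\epsilon\downarrow0$ gives the limits of the selected fraction and of the false discovery proportion. Bounded convergence gives the FDR.

The limit equals $q(1-\pi)A(t_q)/B(t_q)>q(1-\pi)$. For $\pi\le1/2$, we have $A(t_q)/B(t_q)\le2/q$. So $t_q$ stays bounded as $\pi\downarrow0$, and the limit tends to one. The Benjamini–Hochberg procedure is Step 4 with $pB(t)$ in place of $\widetilde R(t)$, so the same proof applies to it.

**(b)** Choose $t_1$ with $B(t_1/\sqrt K)<q\pi$. With probability tending to one, all genes with $\widehat T_j\ge t_1$ are selected, so
$$
R(\tau_q)\ge\{\pi-o_P(1)\}p.\tag{6}
$$
Since $A\le B$, Lemma 4 gives
$$
V(\tau_q)\le(1-\pi)\widetilde R(\tau_q)+o_P(p)\le(1-\pi)qR(\tau_q)+o_P(p).
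$$
Divide by $R(\tau_q)$, use (6), and take expectations of the bounded ratio. ∎

#### Proof of Theorem 4

Suppose $\pi>0$. The same choice of $t_1$ gives (6) and shows that the power tends to one. By Lemma 4, $\sup_t|V(t)-\widetilde V(t)|=o_P(p)$. Hence
$$
V(\tau_q)\le\widetilde R(\tau_q)+o_P(p)\le qR(\tau_q)+o_P(p),
$$
and $\limsup\mathrm{FDR}\le q$.

If $\pi=0$, then $\widetilde R/R\to1$ uniformly on bounded intervals. Thus $\tau_q\to\infty$ in probability. Since $A(t)\to0$ as $t\to\infty$, we obtain $R(\tau_q)=o_P(p)$. ∎
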